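# Inference on Linear Programs with More Constraints than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the value of a linear program with $p$ constraints and $d$ variables, all of whose coefficients may be estimated from $N$ i.i.d. observations. When $p+d$ is proportional to $N$, the sample program can be inconsistent and no estimator need come close to solving the population program. We show that uniformly valid intervals of vanishing length nevertheless exist whenever $p+d=O(N)$, and even when $(p+d)/N$ diverges sufficiently slowly. We assume that the coefficient matrix has bounded spectral norm and that some primal and dual solutions have bounded Euclidean norm. Each observation is a sub-Gaussian matrix plus boundedly many outer products of observed sub-Gaussian vectors, with dimension-free constants. No constraint qualification, rank condition, uniqueness or sparsity is needed. The sample size requirement is optimal up to a logarithmic factor. The upper bound is an existence result: its proof gives no usable rate.

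## 1 Introduction

Consider the linear program (LP)
$$v_0=\max\{\langle\rho,x\rangle \mid Mx\le\beta\},\qquad M\in\mathbb R^{p\times d}.\tag{1.1}$$
We observe i.i.d. matrices $A_1,\dots,A_N$ with mean
$$A=\begin{pmatrix}0&\rho^\top\\ \beta&-M\end{pmatrix}.$$
For fixed $p$ and $d$, Budanova and Mbakop (2026) show that bounds on the primal and dual variables, which they call box constraints, can take the place of constraint qualifications. Known bounds give uniformly valid two-sided intervals that shrink at rate $N^{-1/2}$ at each data-generating process (DGP). They leave growing dimensions open. We ask how large a program can be if such bounds are still to give informative inference.

There is a natural barrier at $p+d\asymp N$. Below it, the sample mean $\hat A$ is consistent in spectral norm, and one can plug it into the bounded program. At the barrier, the plug-in value can have a bias that does not vanish. It can also be impossible to find a point that is nearly feasible and nearly optimal. For estimated linear *equations*, the analogous many-instruments bias has well-known corrections (Bekker, 1994; Angrist, Imbens and Krueger, 1999). With inequalities, the bias depends on which constraints bind, and a positive fraction of the constraints cannot be classified correctly.

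Our main result is that inference on the value can pass this barrier. Suppose that $\|A\|$ and the Euclidean norms of one primal and one dual solution are bounded, and that the data satisfy a sub-Gaussian condition. Theorem 5.3 gives, for every $\kappa$ and every $\varepsilon>0$, an interval of length $2\varepsilon$ whose noncoverage probability is exponentially small in $N$, uniformly over programs with $p+d\le\kappa N$. Since $\kappa$ is arbitrary, $o(p+d)$ observations suffice for intervals of vanishing length.

A second contribution identifies the limits of this result (Theorem 5.5). In general, vanishing length is impossible with $O((p+d)/\log(p+d))$ observations. Solving the program is impossible with $O(p+d)$ observations. Thus evaluating and solving an LP, which are equivalent in polynomial time, have different sample complexities. The result also does not follow from convexity and Lipschitz continuity: for a general known polytope in the unit ball of $\mathbb R^d$, order $d$ observations are necessary.

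The method is a third contribution. We regard the data as a small random subsample of an unobserved larger sample, on which a bounded number of projected gradient steps would approximate $v_0$. We then modify these steps so that their output has a stable unbiased estimator from *any* fixed fraction of the larger sample. The difficult operation is the projection. Removing the bias of one projection amplifies the noise entering the next, so the obvious induction is circular. Proposition 4.1 resolves this with a dimension-free approximation theorem that holds at all sampling fractions at once.

The constants in the construction are enormous. We establish what is statistically possible, and do not propose a procedure for practical use.

**Related literature.** Cho and Russell (2024), Gafarov (2025), Voronin (2025), and Cox, Shi and Shimizu (2025) study programs or linear systems of fixed size. Goff and Mbakop (2025) keep the number of estimated coefficients bounded. Fang et al. (2023) allow growing dimensions with a known matrix. Bai et al. (2026) establish the validity of a sample-splitting test with growing dimensions and an estimated matrix. We know of no earlier result giving vanishing length, or consistent estimation, for general LPs with $p+d\asymp N$.

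Gupta and Rusmevichientong (2021) study large programs with a noisy objective and known constraints. They show that the full-information optimum need not be attainable, and instead optimize within classes of policies. Our target is the full-information value itself.

The closest statistical results concern particular functionals. These include sums of univariate functions (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Valiant and Valiant, 2011; Wu and Yang, 2016) and the explained variance of a regression (Kong and Valiant, 2018). An LP composes nonsmooth maps with an unknown, possibly dense matrix, and is not of these forms.

We borrow several devices. Taylor expansions estimated on independent subsamples appear in Koltchinskii and Li (2023). Estimating an optimum by simulating a few rounds of an algorithm is due, for sparse graphs, to Parnas and Ron (2007). Our limiting argument follows the classical Mittag-Leffler construction in complex analysis.

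Section 2 gives examples, and Section 3 approximates $v_0$ by a finite iteration. Section 4 constructs the intervals, and Section 5 states their properties. Proofs are in the Appendix.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $x_+$ for the positive part, and $\mathbf 1$ for a vector of ones. For a random vector $U$,
$$\|U\|_{\rm sg}=\sup_{\|e\|=1}\inf\{s>0: \mathrm E\exp((e^\top U)^2/s^2)\le2\}.$$
For a random matrix, this norm is applied to its vectorization. A *gate* is a smooth function $\psi:\mathbb R^k\to\mathbb R$ whose derivatives of each positive order are bounded. Gates act on vectors coordinate by coordinate:
$$\psi[a^1,\dots,a^k]_j=\psi(a^1_j,\dots,a^k_j).$$
Throughout, $n=p+d+2$.

## 2 Motivating Examples

**Example 2.1 (Choosing among many activities).** A planner observes $N$ independent return vectors with law $\mathcal N(\rho,I_d)$, where $\|\rho\|\le1$. The first-best value of a diversified allocation is
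$$v_0=\max\{\rho^\top x\mid 0\le x\le d^{-1/2}\mathbf 1\}=d^{-1/2}\sum_j(\rho_j)_+ .$$
Here $p=2d$ and $\|A\|\le4$. Every feasible point has norm at most one, as does the dual solution $(\rho_+,(-\rho)_+)$. At $\rho=0$ the true value is zero, but the plug-in value has mean $\sqrt{d/(2\pi N)}$.

**Example 2.2 (Many instruments and many regressors).** Let $Z_i\in\mathbb R^k$ and $(Y_i,X_i)\in\mathbb R^{1+m}$ have bounded sub-Gaussian norms. Consider the restrictions $\mathrm E[Z_i(X_i^\top\eta-Y_i)]\le0$. Equalities are obtained by including both signs of an instrument. For a known $c$ with $\|c\|\le1$, let
$$v_0=\max_{\|\eta\|_\infty\le m^{-1/2}}\Big\{c^\top\eta-k^{-1/2}\big\|\big(\mathrm E[Z_i(X_i^\top\eta-Y_i)]\big)_+\big\|_1\Big\}.$$
Introducing a variable for each violation turns this into (1.1). Each $A_i$ is then a known matrix of bounded norm plus one outer product of sub-Gaussian vectors.

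The primal solutions have bounded norm. The multipliers on the moment restrictions and on the nonnegativity of violations lie in $[0,k^{-1/2}]$. The box multipliers are the positive and negative parts of a vector of bounded norm. Our assumptions therefore hold with no condition on instrument strength. When $c=0$, we have $v_0=0$ exactly when the restrictions have a solution in the box, so inference on $v_0$ includes feasibility testing.

## 3 Alternative Characterization of the Inference Problem

For a matrix $G$ of the same size as $A$, put
$$K(G)=\begin{pmatrix}0&-G^\top\\ G&0\end{pmatrix},\qquad K=K(A).$$
Write vectors in $\mathbb R^n$ as $z=(x_0,x,y_0,y)$, and let $\Pi z=(1,x,1,y_+)$. This is the projection onto a closed convex set. For $\lambda,\eta>0$, define
$$z_0=(1,0,1,0),\qquad z_{t+1}=\Pi\big(z_t-\eta(K+\lambda I)z_t\big).\tag{3.1}$$

**Proposition 3.1.** *Given $B,B_1\ge1$ and $\varepsilon>0$, there are $\lambda,\eta>0$ and an integer $T$ with the following property. For every LP, of any size, with $\|A\|\le B_1$ and with primal and dual solutions of norm at most $B$,*
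$$\sup_t\|z_t\|\le4B,\qquad |(Kz_T)_{y_0}-v_0|\le\varepsilon .$$

Our task is therefore to estimate one coordinate of the output of a bounded number of linear combinations, multiplications by $K$, and projections.

## 4 Construction of Confidence Intervals

**Subsamples.** Imagine a sample of size $H$. A *mask* $\omega\in\{0,1\}^H$ selects a subsample. Write $\omega\zeta$ for the entrywise product of two masks, and $\omega^i$ for $\omega$ with its $i$th entry flipped.

A *field* is a map $f:\{0,1\}^H\to\mathbb R^m$ with $m\le H$. Let $\Delta f(\omega)$ be the matrix whose $i$th column is $f(\omega^i)-f(\omega)$, and set
$$\|f\|_*=\max_\omega\big\{H^{-1/2}\|f(\omega)\|+\|\Delta f(\omega)\|\big\},\qquad \|f\|_\infty=\max_{\omega,j}|f_j(\omega)|.$$

Let $\xi\sim\mathrm{Ber}(\theta)$ denote a mask with i.i.d. Bernoulli$(\theta)$ entries, and put $P_\theta f(\omega)=\mathrm Ef(\omega\xi)$. This operator multiplies the monomial $\prod_{i\in S}\omega_i$ by $\theta^{|S|}$. Hence $P_\theta P_{\theta'}=P_{\theta\theta'}$, and for $\theta\in(0,1]$ we may define
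$$f_\theta=P_\theta^{-1}f .$$
The vector $f_\theta(\xi)$ is unbiased for the full-sample value $f(\mathbf 1)$, in the manner of a Horvitz–Thompson estimator. It is a linear combination of the values $f(\omega)$ with $\omega\le\xi$.

In general this estimator is far too variable. Given a function $\tau:(0,1]\to(0,\infty)$, we say that $f$ has *profile* $\tau$ if
$$\|f_\theta\|_*\le\tau(\theta)\quad\text{for all }\theta\in(0,1].$$
It has *bounded profile* $\tau$ if also $\|f_\theta\|_\infty\le\tau(\theta)$. Our profiles never depend on $H$. The following result is the main tool.

**Proposition 4.1.** *Let $\tau$ be a profile, $\psi:\mathbb R\to\mathbb R$ a gate, and $\delta>0$. There is a profile $\tau'$, depending only on $(\tau,\psi,\delta)$, such that for every $H$ a measurable rule assigns to each field $f$ with profile $\tau$ a field $g$ with these properties:*

1. *$\|g-\psi[f]\|_\infty\le\delta$.*
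2. *$g$ has profile $\tau'$, and bounded profile $\tau'$ if $\psi$ is bounded.*
3. *$g_j(\omega)$ is determined by the values $f_j(\omega')$ with $\omega'\le\omega$.*

**The interval.** The construction has three steps, whose parameters are chosen in Appendix A.2.

1. Take $H$ to be a large fixed multiple of $N$. Write iteration (3.1), scaled by $\sqrt H$, as a sequence of fields, with $K$ replaced by a truncated sum over the selected observations.
2. Replace each nonlinear operation by the field supplied by Proposition 4.1. Let $f$ be the resulting counterpart of $\sqrt H\,Kz_T$.
3. Draw $\xi\sim\mathrm{Ber}(\theta)$ with $\theta=N/(2H)$. Place the actual observations in the positions selected by $\xi$, and report
$$\hat v=H^{-1/2}\,[f_\theta(\xi)]_{y_0},\qquad CI=[\hat v-\varepsilon,\hat v+\varepsilon].\tag{4.1}$$

## 5 Statistical Properties

Fix $B\ge1$.

**Assumption 5.1.** The observations $D_i=(G_i,(u_{il},w_{il})_{l\le r})$ are i.i.d., with $0\le r\le B$, and
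$$A_i=G_i+\sum_{l=1}^r u_{il}w_{il}^\top$$
has mean $A$. Each of $\|\mathrm EG_i\|$, $\|G_i-\mathrm EG_i\|_{\rm sg}$, $\|u_{il}\|_{\rm sg}$ and $\|w_{il}\|_{\rm sg}$ is at most $B$.

**Assumption 5.2.** The LP (1.1) and its dual have solutions $x^*$ and $y^*$ with $\|x^*\|\le B$ and $\|y^*\|\le B$.

Let $\mathcal Q(p,d,B)$ be the class of DGPs satisfying both assumptions. The components of an observation may be dependent, and their covariances are unknown. Known coefficients and repeated coefficients are allowed, subject to the stated bounds.

**Theorem 5.3.** *For every $B,\kappa\ge1$ and $\varepsilon>0$, there are constants $C,c>0$ and intervals $CI$ of length $2\varepsilon$ such that, whenever $p+d\le\kappa N$,*
$$\sup_{Q\in\mathcal Q(p,d,B)}Q\big(v_0(Q)\notin CI\big)\le Ce^{-cN}.$$

**Corollary 5.4.** *There are a sequence $\gamma_N\to\infty$ and intervals $CI_N$ of length $2/\gamma_N$ such that*
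$$\lim_{N\to\infty}\ \inf_{p+d\le\gamma_NN}\ \inf_{Q\in\mathcal Q(p,d,\gamma_N)}Q\big(v_0(Q)\in CI_N\big)=1 .$$

One sequence of intervals therefore works for every fixed $B$ and $\kappa$, without knowledge of either. In Example 2.2 with $c=0$, reject feasibility when $CI_N$ lies below zero. This test has vanishing size, and its power tends to one uniformly over alternatives with $v_0\le-\varepsilon$.

The next theorem gives the limits of these conclusions. The DGPs of Example 2.1 belong to $\mathcal Q(2d,d,4)$.

**Theorem 5.5.** *Fix $\alpha\in(0,1/2)$ and consider the data of Example 2.1. Call an interval valid if its coverage is at least $1-\alpha$ for all $\|\rho\|\le1$. There are $c>0$ and $d_0$ such that the following hold for $d\ge d_0$.*

1. *Every valid interval has worst-case expected length at least*
$$c\min\Big\{1,\sqrt{d/(N\log d)}\Big\}.$$
2. *Let $\mathcal P$ be the feasible set and $F_{\mathcal N}$ the standard normal distribution function. Every estimator $\hat x$ satisfies*
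$$\sup_{\|\rho\|\le1}\mathrm E\big[\operatorname{dist}(\hat x,\mathcal P)+(v_0-\rho^\top\hat x)_+\big]\ge F_{\mathcal N}\big(-\sqrt{N/d}\big).$$
3. *If $N\le d/32$, there is a known polytope $\mathcal P'$ in the unit ball of $\mathbb R^d$ such that every valid interval for $\max_{x\in\mathcal P'}\rho^\top x$ has worst-case expected length at least $c$.*

**Remark 5.6.** Part 1 shows that a sequence as in Corollary 5.4 must satisfy $\gamma_N=o(\log N)$. Part 2 shows that the corollary covers programs that cannot be approximately solved from the data. The polytope in Part 3 is the convex hull of exponentially many points, so the size of the program matters even when its constraints are known.

These lower bounds use standard methods. Part 1 adapts arguments for the $\ell_1$ norm (Lepski et al., 1999; Cai and Low, 2011). Part 2 is of the kind given by Gupta and Rusmevichientong (2021). Part 3 uses soft covering (Wyner, 1975).

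**Remark 5.7.** Theorem 5.3 is intended for large programs. When $N\ge n$, one can instead solve the sample saddle-point problem over $\|x\|\le B$, $\|y\|\le B$, $y\ge0$. Its error is at most $(1+B^2)\|\hat A-A\|=O_p(\sqrt{n/N})$. By Part 1, this rate is optimal up to a factor $\sqrt{\log n}$ when $p=2d$ and $B\ge4$.

## 6 Conclusion

Under norm bounds and sub-Gaussian sampling, the value of an LP admits uniformly valid intervals of vanishing length from fewer observations than the program has constraints. This holds in a range where the program itself cannot be approximately solved.

Two questions remain. The largest admissible ratio $(p+d)/N$ diverges and is $o(\log N)$, but we have not determined its order. It would also be valuable to find a practical procedure with the same consistency property.

## References

Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. *J. Applied Econometrics* 14.

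Bai, Y., Ponomarev, K., Santos, A., Shaikh, A., Tabord-Meehan, M. and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Budanova, S. and Mbakop, E. (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cho, J. and Russell, T. (2024). Simple inference on functionals of set-identified parameters defined by linear moments. *J. Bus. Econ. Statist.* 42.

Cox, G., Shi, X. and Shimizu, Y. (2025). Testing inequalities linear in nuisance parameters. arXiv:2510.27633.

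Fang, Z., Santos, A., Shaikh, A. and Torgovitsky, A. (2023). Inference for large-scale linear systems with known coefficients. *Econometrica* 91.

Gafarov, B. (2025). Simple subvector inference on sharp identified set in affine models. *J. Econometrics*.

Goff, L. and Mbakop, E. (2025). Testing the solvability of systems of linear inequalities. arXiv:2506.06776.

Gupta, V. and Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Science* 67.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Parnas, M. and Ron, D. (2007). Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci.* 381.

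Valiant, G. and Valiant, P. (2011). Estimating the unseen. *STOC*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Voronin, A. (2025). Linear programming approach to partially identified econometric models. Preprint.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

## A Proofs of Proposition 3.1 and the Results of Section 5

We use the following inequality, obtained by applying Theorem 6.7 of Boucheron, Lugosi and Massart (2013) to $h$ and $-h$. If $h:\{0,1\}^H\to\mathbb R$ satisfies $\sum_i(h(\omega^i)-h(\omega))^2\le\mu^2$ for all $\omega$, and $\xi$ has independent entries, then
$$\Pr(|h(\xi)-\mathrm Eh(\xi)|>t)\le2e^{-t^2/(2\mu^2)}.\tag{A.1}$$
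The norm of a row is at most the spectral norm, so (A.1) applies to each coordinate of a field with $\|f\|_*\le\mu$.

### A.1 Proof of Proposition 3.1

Take $\eta=\lambda/(\lambda^2+B_1^2)$. Since $K$ is skew-symmetric and $\|K\|=\|A\|$,
$$\|I-\eta(K+\lambda I)\|^2\le(1-\eta\lambda)^2+\eta^2B_1^2=\frac{B_1^2}{\lambda^2+B_1^2}=:q^2<1.$$
Thus (3.1) is a contraction. Its fixed point $z_\lambda=(1,x_\lambda,1,y_\lambda)$ satisfies
$$\rho=M^\top y_\lambda+\lambda x_\lambda,\qquad s:=\beta-Mx_\lambda+\lambda y_\lambda\ge0,\qquad y_\lambda\ge0,\qquad y_\lambda^\top s=0.$$
Using $M^\top y^*=\rho$, $y^*\ge0$ and $Mx^*\le\beta$, we obtain
$$\rho^\top x_\lambda=y^{*\top}Mx_\lambda\le v_0+\lambda y^{*\top}y_\lambda$$
and
$$\rho^\top x_\lambda=\beta^\top y_\lambda+\lambda\|(x_\lambda,y_\lambda)\|^2\ge v_0-\lambda x^{*\top}x_\lambda+\lambda\|(x_\lambda,y_\lambda)\|^2.$$
Comparing the two displays gives $\|(x_\lambda,y_\lambda)\|\le\|(x^*,y^*)\|\le\sqrt2B$, and then $|\rho^\top x_\lambda-v_0|\le2B^2\lambda$.

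It follows that $\|z_t-z_\lambda\|\le\sqrt2Bq^t$ and $\|z_t\|\le4B$. Since $(Kz_\lambda)_{y_0}=\rho^\top x_\lambda$,
$$|(Kz_T)_{y_0}-v_0|\le2B^2\lambda+\sqrt2BB_1q^T.$$
Choose $\lambda$, and then $T$. ∎

### A.2 Proof of Theorem 5.3 and Corollary 5.4

No constant in this proof depends on $p,d,H,N$ or $Q$. Assumption 5.1 gives $\|A\|\le B_1$ for some $B_1$ depending only on $B$.

**Step 1: Regular arrays.** Consider an array $(D_1,\dots,D_H)$ with $H\ge n$. We can write
$$K(A_i)=K(G_i)+\sum_{l=1}^{2r}a_{il}b_{il}^\top,$$
where $a_{il},b_{il}\in\mathbb R^n$ are signed copies of the observed factors, padded with zeros. Let $\mathbf a_l$ and $\mathbf b_l$ be the $H\times n$ matrices with rows $H^{-1/2}a_{il}^\top$ and $H^{-1/2}b_{il}^\top$. Call the array *regular* if
$$\sup_{\|e\|=1}\Big\|\sum_ie_iG_i\Big\|\le B_2\sqrt H,\qquad \|\mathbf a_l\|\le B_2,\qquad\|\mathbf b_l\|\le B_2\quad\text{for all }l.\tag{A.2}$$
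Replacing observations by zeros preserves regularity.

For a suitable $B_2=B_2(B)$, an i.i.d. array is regular with probability at least $1-Ce^{-H}$. Indeed, for unit vectors $e,x,y$, the sum $\sum_ie_i\,y^\top(G_i-\mathrm EG_i)x$ has sub-Gaussian norm at most $CB$. Take a union bound over $1/6$-nets of the three spheres, each of size at most $13^H$ (Vershynin, 2018, Sections 2.6 and 4.4). This bounds the centered supremum by $CB\sqrt H$. The mean contributes at most $B\sqrt H$. The same argument with two nets handles $\mathbf a_l$ and $\mathbf b_l$.

**Step 2: Operations on statistics.** By a *statistic* we mean a measurable rule that assigns an $\mathbb R^n$-valued field $f$ to every regular array, subject to two conditions:

- All these fields, for all $p,d,H$, have one common profile.
- The value $f(\omega)$ depends only on the $D_i$ with $\omega_i=1$.

Linear combinations of statistics are statistics, and so is the constant field $\sqrt Hz_0$. Multiplication by a matrix that does not depend on $\omega$ commutes with $P_\theta$, and multiplies a profile by at most the norm of that matrix. Write $\bar f=H^{-1/2}f(\mathbf 1)$.

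*Projection.* Given a statistic $f$ and $\delta>0$, there is a statistic $f'$ with
$$\|\bar f'-\Pi\bar f\|\le\delta.\tag{A.3}$$
To construct it, choose a gate uniformly within $\delta/2$ of $t\mapsto t_+$, and apply Proposition 4.1 with tolerance $\delta/2$ to the $y$-coordinates of $f$. Keep the $x$-coordinates, and set the remaining two coordinates to $\sqrt H$. Since $p\le H$, (A.3) follows.

*Multiplication.* Let $s$ be a bounded, 1-Lipschitz gate with $s(t)=t$ for $|t|\le\Gamma$. Define
$$\mathcal K(z)=\frac1H\sum_{i=1}^H\Big\{K(G_i)z+\sum_la_{il}\,s(b_{il}^\top z)\Big\}.$$
On regular arrays, $\mathcal K$ is Lipschitz with constant $C_0=B_2+2BB_2^2$, whatever the value of $\Gamma$. Given $f$ and $\delta$, there is a statistic $f''$ with
$$\|\bar f''-\mathcal K(\bar f)\|\le\delta.\tag{A.4}$$
To construct it, apply Proposition 4.1 to $\mathbf b_lf$ and $s$, with tolerance $\delta/(2BB_2)$. This gives fields $g^l$ with a bounded profile. Put
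$$f''(\omega)=\frac1H\sum_i\omega_iK(G_i)f(\omega)+\sum_l\mathbf a_l^\top\operatorname{diag}(\omega)\,g^l(\omega).$$
By Lemma B.4 these fields have a common profile, and evaluation at $\omega=\mathbf 1$ gives (A.4). By Part 3 of Proposition 4.1, $g^l_i(\omega)$ depends only on $b_{il}$ and on the observations selected by $\omega$. It enters $f''(\omega)$, together with $a_{il}$, only when $\omega_i=1$. Hence $f''$ is a statistic.

**Step 3: Following the iteration.** Call a nonrandom vector $z=z(Q)$ *reachable* if, for each $\delta>0$, there are a statistic $f$ and constants $J\ge1$ and $C,c>0$ such that
$$Q\big(\text{the array is regular and }\|\bar f-z\|\le\delta\big)\ge1-Ce^{-cH}$$
for all $p,d$, all $H\ge Jn$ and all $Q\in\mathcal Q(p,d,B)$.

The vector $z_0$ is reachable, and so are linear combinations of reachable vectors. If $z$ is reachable, then $\Pi z$ is reachable by (A.3), because $\Pi$ is nonexpansive.

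Suppose that $z$ is reachable and $\|z\|\le4B$. We show that $Kz$ is reachable. Since $|t-s(t)|\le2t^2/\Gamma$,
$$\|\mathrm E\mathcal K(z)-Kz\|\le\frac2\Gamma\sum_l\sup_{\|e\|=1}\mathrm E\big[|e^\top a_{1l}|(b_{1l}^\top z)^2\big]\le\frac C\Gamma.$$
Choose $\Gamma$ to make this at most $\delta$. The summands of $\mathcal K(z)$ are i.i.d., with sub-Gaussian norm bounded in terms of $B$ and $\sup|s|$. A $1/2$-net therefore gives
$$Q\big(\|\mathcal K(z)-\mathrm E\mathcal K(z)\|>\delta\big)\le2\cdot5^ne^{-c'H\delta^2},$$
which is exponentially small in $H$ once $H/n$ is large enough. Outside this event, on regular arrays, (A.4) yields
$$\|\bar f''-Kz\|\le3\delta+C_0\|\bar f-z\|.$$
Both terms can be made arbitrarily small with the required probability, which proves the claim.

By induction, $z_1,\dots,z_T$ and $Kz_T$ are reachable.

**Step 4: Passing to the observed sample.** Apply Proposition 3.1 with tolerance $\varepsilon/3$. Let $f$, with profile $\tau$ and constant $J$, reach $Kz_T$ with tolerance $\varepsilon/3$. Set $H=\lceil2\kappa J\rceil N$, so that $H\ge Jn$. Then $\theta=N/(2H)$ is a constant.

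Draw $\xi\sim\mathrm{Ber}(\theta)$. Put the observations, in order, in the selected positions, and zeros elsewhere. If $\xi$ selects more than $N$ positions, or this array is not regular, set $\hat v=0$. Otherwise define $\hat v$ by (4.1). By Chernoff's bound, the first event has probability at most $e^{-N/6}$.

For the analysis, fill every position that has not received an observation with a fresh draw from $Q$. The completed array is i.i.d. and independent of $\xi$. If it is regular and $\xi$ selects at most $N$ positions, then the zero-filled array is also regular, and both arrays give the same $f_\theta(\xi)$.

Conditional on a regular completed array, $f_\theta(\xi)$ has mean $f(\mathbf 1)$. By (A.1),
$$\Pr\Big(\big|H^{-1/2}[f_\theta(\xi)]_{y_0}-\bar f_{y_0}\big|>\varepsilon/3\Big)\le2\exp\Big(-\frac{H\varepsilon^2}{18\tau(\theta)^2}\Big).$$
The three errors sum to at most $\varepsilon$, outside events of total probability at most $Ce^{-cN}$. This proves the theorem. Replacing $\hat v$ by its conditional median given the data removes the randomization and at most doubles the error probability.

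For the corollary, apply the theorem with $B=\kappa=j$ and $\varepsilon=1/j$. Choose increasing integers $N_j$, with $N_1=1$, such that noncoverage is at most $1/j$ for $N\ge N_j$. At sample size $N$, use the interval with index $\gamma_N=\max\{j:N_j\le N\}$. ∎

### A.3 Proof of Theorem 5.5

Parts 1 and 3 use a two-prior argument. Suppose that, with probability $1-o(1)$, both priors have $\|\rho\|\le1$, the first has value at most $v$, and the second has value at least $v+\Delta$. Suppose also that the induced laws of the data are $o(1)$ apart in total variation. Under the first law, a valid interval then meets both $(-\infty,v]$ and $[v+\Delta,\infty)$ with probability at least $1-2\alpha-o(1)$. Its worst-case expected length is therefore at least $(1-2\alpha-o(1))\Delta$. All limits below are as $d\to\infty$, uniformly in $N$. By sufficiency, the data may be replaced by the sample mean.

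**Part 1.** Let $h(t)$ be the density proportional to $(\sin(t/4)/t)^4$. It has a finite second moment. Its Fourier transform $\hat h$ is nonnegative and supported in $[-1,1]$. Hence $h_\pm(t)=h(t)(1\pm\cos2t)$ are symmetric densities. Their difference $g$ has transform
$$\hat g(s)=\hat h(s-2)+\hat h(s+2),$$
which is nonnegative and vanishes on $[-1,1]$. From $|t|=\pi^{-1}\int(1-\cos st)s^{-2}ds$, we get
$$\int t_+\,g(t)\,dt=-\frac1{2\pi}\int\frac{\hat g(s)}{s^2}\,ds<0.$$

Let $\rho_j=at_j/\sqrt N$, where the $t_j$ are i.i.d. from $h_+$ or from $h_-$, and
$$a=\min\big\{(4\log d)^{-1/2},\ c_0\sqrt{N/d}\big\}.$$
For a small constant $c_0$, the law of large numbers gives $\|\rho\|\le1$ with probability $1-o(1)$. It also separates the values $v_0=a\sqrt{d/N}\cdot d^{-1}\sum_j(t_j)_+$ under the two priors by a constant multiple of $a\sqrt{d/N}$.

The scaled sample means are independent copies of $at+\mathcal N(0,1)$. The difference of their two densities has transform $\hat g(as)e^{-s^2/2}$. By Plancherel's identity, its $L^2$ norm is at most $Ce^{-1/(2a^2)}\le Cd^{-2}$. Apply Cauchy–Schwarz on $[-d^{4/5},d^{4/5}]$ and Chebyshev's inequality outside. This bounds its $L^1$ norm by $Cd^{-8/5}$. The product laws are thus $O(d^{-3/5})$ apart, which proves Part 1.

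**Part 2.** Let the $\rho_j$ be independent and uniform on $\{\pm d^{-1/2}\}$. Let $\tilde x$ be the projection of $\hat x$ onto $\mathcal P$. Since $\|\rho\|=1$, the loss is at least $v_0-\rho^\top\tilde x$. Regard $\sqrt d\,\tilde x_j\in[0,1]$ as a randomized test of the sign of $\rho_j$. Then $\mathrm E[v_0-\rho^\top\tilde x]$ is the average error probability of these $d$ tests. Each is at least the Bayes error $F_{\mathcal N}(-\sqrt{N/d})$.

**Part 3.** Draw $c_1,\dots,c_J$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, with $J=\lceil e^{d/16}\rceil$. Let $\mathcal P'$ be their convex hull. If $\rho$ is one of the $c_j$, the value is one. If $\rho$ is uniform on the whole cube, Hoeffding's inequality shows that the value exceeds $1/2$ with probability at most $Je^{-d/8}=o(1)$, for every choice of the $c_j$.

Let $Q_c$ be the law of the sample mean when $\rho=c$, and let $\bar Q$ be its mixture over the cube. Put $\mu^2=N/d\le1/32$, and let $X$ have law $\frac12\mathcal N(\mu,1)+\frac12\mathcal N(-\mu,1)$. The ratio $dQ_c/d\bar Q$ is a product of factors of the form $1\pm\tanh(\mu X)$. By independence of the $c_j$,
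$$\mathrm E\,\chi^2\Big(\frac1J\sum_jQ_{c_j}\,\Big\|\,\bar Q\Big)\le\frac{(1+\mathrm E\tanh^2(\mu X))^d}{J}\le e^{d\mu^2(1+\mu^2)-d/16}=o(1).$$
Fix points $c_j$ for which the divergence is at most this bound, and apply the two-prior argument with $\Delta=1/2$. ∎

## B Supporting Lemmas and Proof of Proposition 4.1

For a fixed mask $\zeta$, the field $\omega\mapsto f(\omega\zeta)$ has difference matrix $\Delta f(\omega\zeta)\operatorname{diag}(\zeta)$. Hence masking, and therefore $P_\theta$, increases neither $\|\cdot\|_*$ nor $\|\cdot\|_\infty$.

**Lemma B.1.** *Suppose $\vartheta_0+\dots+\vartheta_L\le\theta$, and let $\xi\sim\mathrm{Ber}(\theta)$. There are masks $\nu^0,\dots,\nu^L$, jointly independent of $\xi$, such that the masks $\xi\nu^l$ are independent with laws $\mathrm{Ber}(\vartheta_l)$. The vectors $(\nu_i^0,\dots,\nu_i^L)$ are i.i.d. across $i$.*

*Proof.* Under the product of the Bernoulli$(\vartheta_l)$ laws, the nonzero patterns in $\{0,1\}^{L+1}$ have total probability at most $\theta$. Divide their probabilities by $\theta$, and give the remaining mass to the zero pattern. Use this as the law of $(\nu_i^0,\dots,\nu_i^L)$. ∎

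The next lemma turns coordinatewise error bounds into a spectral norm bound.

**Lemma B.2.** *Let $f^1,\dots,f^k$ be random fields of equal dimension with $\sum_a\|f^a\|_*\le\mu$ surely. Write $F_j=(f_j^1,\dots,f_j^k)$. For $\Phi\in C^2(\mathbb R^k)$, put*
$$\Phi^\sharp(v)=\sup_{\|v'-v\|\le\mu}\big\{\|\nabla\Phi(v')\|+\|\nabla^2\Phi(v')\|\big\}.$$
*Then the field $h=\mathrm E\,\Phi[f^1,\dots,f^k]$ satisfies*
$$\|\Delta h(\omega)\|\le(\mu+\mu^2)\max_j\big(\mathrm E\,\Phi^\sharp(F_j(\omega))^2\big)^{1/2}.$$

*Proof.* Let $d_{ji}=F_j(\omega^i)-F_j(\omega)$ and $\phi_j=\Phi^\sharp(F_j(\omega))$. The nonnegative matrix $(\|d_{ji}\|^2)_{j,i}$ has all row and column sums at most $\mu^2$. Its spectral norm is therefore at most $\mu^2$, and each $\|d_{ji}\|\le\mu$. By Taylor's theorem,
$$\Phi(F_j(\omega^i))-\Phi(F_j(\omega))=\nabla\Phi(F_j(\omega))^\top d_{ji}+R_{ji},\qquad|R_{ji}|\le\phi_j\|d_{ji}\|^2.$$
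Multiply by $e_je_i'$, for nonrandom unit vectors $e,e'$, and sum over $i,j$. The linear part is at most $\mu(\sum_je_j^2\phi_j^2)^{1/2}$ in absolute value. The remainder is at most $\mu^2(\sum_je_j^2\phi_j^2)^{1/2}$. Take expectations and apply Jensen's inequality. ∎

Since fields have dimension at most $H$, it follows that
$$\|h\|_*+\|h\|_\infty\le(2+\mu+\mu^2)\max_{\omega,j}\Big(\mathrm E\big[(|\Phi|+\Phi^\sharp)(F_j(\omega))^2\big]\Big)^{1/2}.\tag{B.1}$$

A *scheme* $S$ consists of a gate $\psi:\mathbb R^k\to\mathbb R$, levels $\theta_1,\dots,\theta_k\in(0,1]$, and a law on $\{0,1\}^k$. It acts on fields by
$$Sf(\omega)=\mathrm E\,\psi\big[f_{\theta_1}(\omega\zeta^1),\dots,f_{\theta_k}(\omega\zeta^k)\big],$$
where the vectors $(\zeta_i^1,\dots,\zeta_i^k)$ are i.i.d. from that law. A scheme does not involve $H$.

If $f$ has profile $\tau$, then $\|Sf\|_*$ is bounded in terms of $S$ and $\tau$ alone, by Lemma B.2 and the Lipschitz continuity of $\psi$. If $\psi$ is bounded, then $\|Sf\|_\infty\le\sup|\psi|$.

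The following lemma says that any scheme can be reproduced, to any accuracy, from half the data.

**Lemma B.3.** *For every scheme $S$, profile $\tau$ and $\delta>0$, there is a scheme $S'$ such that*
$$\|P_{1/2}S'f-Sf\|_*+\|P_{1/2}S'f-Sf\|_\infty\le\delta$$
*for every $H$ and every field $f$ with profile $\tau$. If the gate of $S$ is bounded, so is the gate of $S'$.*

*Proof.* We choose three objects in order: a smoothing $\varphi$ of $\psi$, a Taylor order $L$, and a cutoff $\Gamma$.

**Step 1: Independent replicates.** Define
$$F_\vartheta(\omega)=\big(f_{\vartheta\theta_a}(\omega\zeta^a)\big)_{a\le k}.$$
Conditional on $\zeta$, we have $P_\vartheta F_\vartheta=F_1$. Put $\vartheta_0=1/4$ and $\vartheta_1=\dots=\vartheta_L=1/(4L)$. Let $\xi^l\sim\mathrm{Ber}(\vartheta_l)$ be independent of each other and of $\zeta$. For fixed $\omega$ and $j$, consider the $\mathbb R^k$-valued variables
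$$V=F_1(\omega)_j,\qquad V_l=F_{\vartheta_l}(\omega\xi^l)_j,\quad l=0,\dots,L.$$
Conditional on $\zeta$, the $V_l$ are independent with mean $V$. By (A.1),
$$\big(\mathrm E\|V_l-V\|^q\big)^{1/q}\le C\sqrt q\sum_a\tau(\vartheta_l\theta_a),\qquad q\ge1.\tag{B.2}$$
The essential point is that, for $l=0$, this bound does not depend on $L$.

**Step 2: Smoothing.** Convolve $\psi$ with a Schwartz function that has integral one and a compactly supported Fourier transform. Call the result $\varphi$. The first three derivatives of $\psi$ are bounded, so by rescaling the kernel we can make
$$\Phi_1=\varphi-\psi$$
and its first two derivatives uniformly as small as we like. Fix $\varphi$ so that the right side of (B.1), for $\Phi_1(V)$, is at most $\delta/3$.

Bernstein's inequality states that an integrable function $\chi$ with spectrum in $[-b,b]^k$ satisfies $\|\partial^\alpha\chi\|_{L^1}\le b^{|\alpha|}\|\chi\|_{L^1}$. Place one derivative on $\psi$ and the others on the kernel. This gives a constant $\Lambda\ge1$ such that, as multilinear forms,
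$$\sup_v\|\nabla^l\varphi(v)\|\le\Lambda^l\qquad\text{for all }l\ge1.$$

**Step 3: Taylor expansion.** Define
$$\Psi_0(v_0,\dots,v_L)=\varphi(v_0)+\sum_{l=1}^L\frac1{l!}\nabla^l\varphi(v_0)[v_1-v_0,\dots,v_l-v_0].$$
By conditional independence,
$$\mathrm E[\Psi_0(V_0,\dots,V_L)\mid\zeta,\xi^0]=\Psi_0(V_0,V,\dots,V)=\varphi(V)+\Phi_2(V_0,V),$$
where
$$\Phi_2(c,v)=-\int_0^1\frac{(1-t)^L}{L!}\,\nabla^{L+1}\varphi(c+t(v-c))[v-c,\dots,v-c]\,dt.$$
The function $\Phi_2$ and its first two derivatives are bounded by
$$\frac{C(L+1)^2\Lambda^{L+3}}{(L+1)!}\,(1+\|v-c\|)^{L+1}.$$

Apply (B.1) to $\Phi_2(V_0,V)$. The relevant $\mu$ is $\sum_a\{\tau(\theta_a)+\tau(\theta_a/4)\}$, which does not depend on $L$. Passing to a $\mu$-neighborhood increases $\|v-c\|$ by at most $2\mu$. By (B.2) with $l=0$ and $q=2L+2$, the right side of (B.1) is at most
$$\frac{C_1^{L+1}(L+1)^{(L+1)/2}}{(L+1)!},$$
where $C_1$ does not depend on $L$. This tends to zero. Fix $L$ so that it is at most $\delta/3$.

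**Step 4: Truncation.** Let $\chi_0:\mathbb R^k\to[0,1]$ be smooth, compactly supported, and equal to one on the unit ball. For $\Gamma\ge1$, obtain $\Psi$ from $\Psi_0$ by replacing each $v_l-v_0$ with
$$(v_l-v_0)\,\chi_0\big((v_l-v_0)/\Gamma\big).$$
Then $\Psi$ is a gate, and it is bounded if $\psi$ is.

The difference $\Phi_3=\Psi-\Psi_0$ vanishes when $\max_l\|v_l-v_0\|\le\Gamma$. It and its first two derivatives are bounded by $C(1+\max_l\|v_l-v_0\|)^L$, with $C$ independent of $\Gamma$. Now that $L$ is fixed, so is the relevant $\mu$, and (B.2) bounds every moment of $\max_l\|V_l-V_0\|$ uniformly in $H,f,\omega,j$. Hence the right side of (B.1), for $\Phi_3(V_0,\dots,V_L)$, tends to zero uniformly as $\Gamma\to\infty$. Fix $\Gamma$ so that it is at most $\delta/3$.

**Step 5: The new scheme.** Since $\sum_l\vartheta_l=1/2$, Lemma B.1 lets us write $\xi^l=\xi\nu^l$ with $\xi\sim\mathrm{Ber}(1/2)$. Set
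$$S'f(\omega)=\mathrm E\,\Psi\big[F_{\vartheta_0}(\omega\nu^0),\dots,F_{\vartheta_L}(\omega\nu^L)\big].$$
This is a scheme with levels $\vartheta_l\theta_a$ and masks $\nu^l\zeta^a$. Moreover,
$$(P_{1/2}S'f-Sf)_j(\omega)=\mathrm E\Psi(V_0,\dots,V_L)-\mathrm E\psi(V)=\mathrm E\Phi_1+\mathrm E\Phi_2+\mathrm E\Phi_3 .$$
The three bounds above complete the proof. ∎

**Proof of Proposition 4.1.** Let $S_0f=\psi[f]$ and $P=P_{1/2}$. By Lemma B.3, choose schemes $S_1,S_2,\dots$ such that
$$\|PS_{q+1}f-S_qf\|_*+\|PS_{q+1}f-S_qf\|_\infty\le\delta2^{-q-1}$$
for all $H$ and all $f$ with profile $\tau$. These choices depend only on $(\tau,\psi,\delta)$.

Since $P$ increases neither norm, the limits
$$g^{(m)}=\lim_{q\to\infty}P^{q-m}S_qf,\qquad m=0,1,\dots,$$
exist, uniformly in $f$. They satisfy
$$Pg^{(m+1)}=g^{(m)},\qquad \|g^{(m)}-S_mf\|_*+\|g^{(m)}-S_mf\|_\infty\le\delta.$$

Take $g=g^{(0)}$. Part 1 is the case $m=0$. For Part 2, given $\theta$, choose $m$ with $2^{-m}\le\theta$. Then $g_\theta=P_{2^{-m}/\theta}\,g^{(m)}$, so
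$$\|g_\theta\|_*\le\|S_mf\|_*+\delta.$$
The right side is bounded in terms of $(\tau,\psi,\delta,\theta)$. If $\psi$ is bounded, the same argument applies to $\|g_\theta\|_\infty$. Finally, each $(P^qS_qf)_j(\omega)$ is a continuous function of the values $f_j(\omega')$ with $\omega'\le\omega$. This gives Part 3 and measurability. ∎

**Lemma B.4.** *Let $f$ have profile $\tau$.*

1. *If $f$ is $\mathbb R^n$-valued and (A.2) holds, the field $\omega\mapsto H^{-1}\sum_i\omega_iK(G_i)f(\omega)$ has a profile depending only on $\tau$ and $B_2$.*
2. *If $f$ is $\mathbb R^H$-valued and has bounded profile $\tau$, the field $\omega\mapsto\operatorname{diag}(\omega)f(\omega)$ has a profile depending only on $\tau$.*

*Proof.* Both fields have the form $b(\omega)f(\omega)$, with $b(\omega)=\sum_i\omega_iW_i$. In Part 1, $W_i=K(G_i)/H$. In Part 2, $W_i$ is the projection onto coordinate $i$.

Apply Lemma B.1 with $\vartheta_0=\vartheta_1=\theta/2$. By independence and the linearity of $b$,
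$$(bf)_\theta(\omega)=\frac2\theta\,\mathrm E\big[b(\omega\nu^0)\,f_{\theta/2}(\omega\nu^1)\big].$$
It suffices to bound $\|\tilde b\tilde f\|_*$ for fixed masks, where $\tilde b(\omega)=b(\omega\nu^0)$ and $\tilde f(\omega)=f_{\theta/2}(\omega\nu^1)$. Put $\mu=\tau(\theta/2)$. The $i$th column of $\Delta(\tilde b\tilde f)$ is
$$\epsilon_iW_i\tilde f+\tilde b\,\Delta_i\tilde f+\epsilon_iW_i\,\Delta_i\tilde f,\qquad\epsilon_i\in\{-1,0,1\},$$
where $\Delta_i\tilde f$ is the $i$th column of $\Delta\tilde f$. We bound the three corresponding matrices.

In Part 1, (A.2) gives $\|\sum_ie_iW_i\|\le B_2\|e\|/\sqrt H$ for every $e$. In particular, $\|\tilde b\|\le B_2$. Since $\|\tilde f\|\le\mu\sqrt H$, the first matrix has norm at most $B_2\mu$. So does the second. Each column of the third has norm at most $B_2\mu/\sqrt H$, so its Frobenius norm is at most $B_2\mu$. Thus $\|\tilde b\tilde f\|_*\le4B_2\mu$.

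In Part 2, the first and third matrices are diagonal with entries bounded by $\mu$, and $\|\tilde b\|\le1$. Thus $\|\tilde b\tilde f\|_*\le4\mu$. ∎
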